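# The Parity of the Order in Large-Step Interior Point Algorithms for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider interior point algorithms for monotone linear complementarity problems which move along a power series truncated at a fixed order $\nu$, aim at no more than a fixed fraction of the current gap, and stay in a fixed wide neighborhood. Such algorithms are known to halve the gap in $O(n^{(\nu+1)/(2\nu)})$ iterations. We show that this exponent is optimal if and only if $\nu$ is odd. For odd $\nu$ we construct problems, with starting points near the boundary of the neighborhood, on which no choice of targets and step lengths does better. For even $\nu$ we give a step length rule which needs only $O(n^{(\nu+2)/(2\nu+2)})$ iterations from any point of the neighborhood. For $\nu=1$ we also prove the lower bound $\Omega(n/\ln n)$ from a starting point on the central trajectory.

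**Key Words:** Interior point algorithm, Power series, Wide neighborhood, Lower bound, Linear complementarity problem.

**Abbreviated Title:** Parity of the order in large-step algorithms.

**AMS(MOS) subject classifications:** 90C33, 90C51, 90C60.

## 1. Introduction

The classical large-step algorithms halve the complementarity gap in $O(n)$ iterations [8], [10], against $O(\sqrt n)$ for short-step algorithms. Power series of high order were analysed by Monteiro, Adler and Resende [11], and were used to narrow this difference by Hung and Ye [5] and Zhao [16]. With order $\nu$ and a wide neighborhood of fixed size, the bound of [5] and [16, Theorem 6.5] is

$$O\big(n^{\frac{\nu+1}{2\nu}}\big) \tag{1.1}$$

iterations for each halving. The exponent $1/2$ has since been reached, exactly or up to a logarithm, by letting the order grow with $n$ (e.g. [9]) or by changing the search direction [1], [12].

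Lower bounds have remained far below (1.1). For linear programs, Todd and Ye [15] proved that long-step algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Redundant Klee–Minty cubes [3] force $\sqrt n$ iterations, up to logarithms. The exponential bounds of [2] concern very large reductions of the gap. We know of no published lower bound above $\sqrt n$ per halving for feasible algorithms with freely chosen step lengths.

The analysis in [16] centers on the remainder $r(\alpha)$ which truncation leaves in the complementarity products. Its norm is estimated, and it is charged as a loss at every iteration. We ask *what these remainders add up to along a run.*

The answer depends on the parity of $\nu$. If $\nu$ is even, the leading term of the remainder is a derivative along the trajectory, so successive remainders telescope when the step length is held constant. This leads to the bound

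$$O\big(n^{\frac{\nu+2}{2\nu+2}}\big). \tag{1.2}$$

For the second order, $n^{3/4}$ becomes $n^{2/3}$ with no additional derivative. If $\nu$ is odd, the remainders can drain the same two products at every iteration, and (1.1) is attained whatever the step lengths. In particular, the factor $n$ in the bound for the classical large-step Newton method cannot be improved for monotone problems.

Several tools are borrowed. The telescoping argument follows the idea of modified invariants in numerical integration [4]. A similar parity effect is known for the energy error of Runge–Kutta methods on linear systems (cf. [13]). Our examples use repeated folding, as do Klee–Minty cubes [3] and the sawtooth networks of [14]. They are written in the coordinates $x\pm s$ familiar from smoothing methods (see [6] for their history).

Section 2 fixes the notation and Section 3 describes the algorithms under study. The bound (1.2) is proved in Section 4, and the lower bound for odd orders in Section 5. Section 6 gives a second lower bound for $\nu=1$, which also covers the algorithm of [16] without a safeguard. Section 7 collects the results.

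## 2. Notations

As in [16], $[x]_j$ is the $j$-th component of $x$, $e=(1,\ldots,1)^T$, and $\langle x\rangle=\sum_j[x]_j$. Products, quotients and powers of vectors are taken componentwise. The problem is to find $z=(x,s)\in R^{2n}$ with

$$s=Mx+b,\qquad x,s\ge0,\qquad \langle xs\rangle=0. \tag{LCP}$$

A point with $s=Mx+b$ and $x,s>0$ is *strictly feasible*. All problems in this paper satisfy:

**A 1:** $\langle x(Mx)\rangle\ge0$ for all $x\in R^n$.

**A 2:** A strictly feasible point exists.

Under these assumptions, each $w>0$ equals $xs$ for exactly one strictly feasible point [7], which we denote by $Z(w)$. We also use the following symbols:

- $\nu\ge1$: the order, and $\gamma,\sigma\in(0,1)$: fixed parameters;
- $w=xs$ and $\bar\mu=\langle w\rangle/n$, so that the gap is $n\bar\mu$;
- $\mathcal N(\gamma)$: the set of strictly feasible points with $w\ge\gamma\bar\mu e$;
- $f(z)=w-\gamma\bar\mu e$ and $\sigma_0=\sigma(1-\gamma)/4$;
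- $\|d\|_w=\|w^{-1/2}d\|_2$;
- $|z'|_w=\big(\|(s/x)^{1/2}x'\|_2^2+\|(x/s)^{1/2}s'\|_2^2\big)^{1/2}$, where $(x,s)=Z(w)$;
- $h=\alpha\sqrt n$ and $H=h^{\nu+1}+h^{2\nu}$, for a step length $\alpha$.

Both norms are also applied to complex vectors. If $w\ge\omega e$, then

$$\|x's''\|_1\le|z'|_w|z''|_w,\qquad \max\{\|x'/x\|_2,\|s'/s\|_2\}\le\omega^{-1/2}|z'|_w. \tag{2.1}$$

The letters $c$ and $C$ denote positive constants which may change from line to line. They depend on the fixed parameters, but not on $n$, the iteration, or the small numbers $\kappa$ and $\rho$ chosen below.

## 3. Large-step runs and their remainders

For $(x,s)=Z(w)$ and a direction $d$, define $z_i=z_i(w,d)=(x_i,s_i)$ by

$$sx_1+xs_1=d,\qquad sx_i+xs_i=-\sum_{j=1}^{i-1}x_js_{i-j}\quad(i\ge2),\qquad s_i=Mx_i. \tag{3.1}$$

These are the Taylor coefficients of $t\mapsto Z(w+td)$, and $z_i$ is homogeneous of degree $i$ in $d$.

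A *step of order $\nu$* with target $\mu$ and length $\alpha\ge0$ takes $d=\mu e-w$ and moves to $z^+=z+\sum_{i=1}^\nu z_i\alpha^i$. The new products are

$$w^+=(1-\alpha)w+\alpha\mu e+r,\qquad r=\sum_{i,j\le\nu,\ i+j>\nu}x_is_j\,\alpha^{i+j}. \tag{3.2}$$

**Definition 3.1:** A *large-step run of order $\nu$* is a sequence $z^{[0]},z^{[1]},\ldots$ in $\mathcal N(\gamma)$ in which $z^{[k+1]}$ is obtained from $z^{[k]}$ by a step of order $\nu$, with any target $\mu_k\in[0,\sigma\bar\mu_k]$ and any length $\alpha_k\ge0$.

We also treat Algorithms 3.1 and 5.1 of [16] with radius $\beta\sqrt n$, and call them Z1 and Z2. They use the distance

$$\delta(z,\mu)^2=\langle w\rangle/\mu+\mu\langle w^{-1}\rangle-2n.$$

The target $\mu_k$ is the smaller root of $\delta(z^{[k]},\mu)^2=\beta^2n$; we make this choice for $k=0$ as well. Algorithm Z1 minimizes $\delta(z^+,\mu_k)$ over the step lengths giving a strictly feasible point. Algorithm Z2 adds the safeguard $w^+\ge\zeta_*^{-2}\mu_ke$. Here $\beta>0$ and $\zeta_*\ge5$ are fixed.

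Let $\sigma_\beta\in(0,1)$ solve $\sigma_\beta+\sigma_\beta^{-1}-2=\beta^2$. This root is simple, so for small $\varepsilon$,

$$\langle w\rangle=nm(1+O(\varepsilon)),\quad \langle w^{-1}\rangle=\frac nm(1+O(\varepsilon))\quad\Longrightarrow\quad\mu_k=m(\sigma_\beta+O(\varepsilon)). \tag{3.3}$$

We need the estimate of [16, Lemma 4.3] in a form which allows the base point to move.

**Lemma 3.2:** *Let $w\ge\omega e$ with $\omega>0$ fixed, and let $1\le i\le\nu$. The map $(p,d)\mapsto z_i(w+p,d)$ extends holomorphically to $\|p\|_w<\sqrt\omega/16$, $d\in\mathbb C^n$, and there*

$$|z_i(w+p,d)|_w\le C\|d\|_w^i. \tag{3.4}$$

*If $\|p\|_w\le\sqrt\omega/32$ and $\|d\|_w,\|d'\|_w\le t$, then*

$$|z_i(w+p,d')-z_i(w,d)|_w\le C\big(t^i\|p\|_w+t^{i-1}\|d'-d\|_w\big). \tag{3.5}$$

**Proof:** By A 1, $\mathrm{Re}\langle\overline{x_j}s_j\rangle\ge0$, also for complex $d$. Hence $|z_j|_w\le\|sx_j+xs_j\|_w$ for every $j$. By (3.1) and (2.1),

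$$|z_1|_w\le\|d\|_w,\qquad |z_j|_w\le\omega^{-1/2}\sum_{l=1}^{j-1}|z_l|_w|z_{j-l}|_w.$$

Comparison with the Catalan numbers gives $|z_j|_w\le(4/\sqrt\omega)^{j-1}\|d\|_w^j$.

Thus $z+\sum_{j\ge1}z_j(w,d)$ converges uniformly on the complex ball $\|d\|_w\le\sqrt\omega/8$, and its distance from $z$ is at most $\sqrt\omega/4$. For real $d$ the sum is feasible, is positive by (2.1), and has products $w+d$. So the series is a holomorphic extension of $Z$.

Cauchy's formula for $t\mapsto Z(w+p+td)$ on the circle $|t|=\sqrt\omega/(16\|d\|_w)$ gives the extension of $z_i$ and (3.4). Cauchy's estimates for the first derivatives then give (3.5). #

**Lemma 3.3:** *Take a step from $z\in\mathcal N(\gamma)$ with $\mu=\sigma\bar\mu$ and $h\le c$. Then $z^+$ is strictly feasible, $\|r\|_1\le Ch^{\nu+1}\bar\mu$, and*

$$(1-\alpha)\bar\mu\le\bar\mu^+\le\big(1-\tfrac12(1-\sigma)\alpha\big)\bar\mu, \tag{3.6}$$

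$$f(z^+)\ge(1-\alpha)f(z)+3\sigma_0\alpha\bar\mu e+r. \tag{3.7}$$

**Proof:** After scaling $z$ and $b$ we may assume $\bar\mu=1$. Then $w\ge\gamma e$ and $\|d\|_w^2\le(1+\gamma^{-1})n$. By (3.4), $|z_i|_w\alpha^i\le Ch^i$, and (2.1) gives the first two assertions.

In particular $|\langle r\rangle|/n\le C\alpha h^\nu$. The inequalities now follow from

$$\bar\mu^+=1-(1-\sigma)\alpha+\frac{\langle r\rangle}n,\qquad f(z^+)=(1-\alpha)f(z)+4\sigma_0\alpha e+r-\gamma\frac{\langle r\rangle}ne.\qquad\#$$

**Remark:** Put $\alpha'=\kappa n^{-(\nu+1)/(2\nu)}$. For this step length $h^{\nu+1}=\kappa^\nu\alpha'$. So if $\kappa$ is small,

$$f(z^+)\ge(1-\alpha')f(z)+2\sigma_0\alpha'\bar\mu e. \tag{3.8}$$

Steps of length $\alpha'$ therefore form a large-step run, and (3.6) recovers the known bound (1.1). #

## 4. An algorithm of even order and its complexity

In this section $\nu$ is even. Besides $\alpha'$ we use

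$$\alpha''=\kappa n^{-\frac{\nu+2}{2\nu+2}},\qquad \eta=\kappa n^{-1/3}.$$

**Algorithm 4.1:** Given $\epsilon>0$ and $z^{[0]}\in\mathcal N(\gamma)$, set $k=0$.

*Step 1:* If $n\bar\mu_k\le\epsilon$, stop. Otherwise compute $z_1,\ldots,z_\nu$ for the target $\mu_k=\sigma\bar\mu_k$.

*Step 2:* If none of $z^{[0]},\ldots,z^{[k]}$ lies in $\mathcal N(\gamma+2\eta)$, the default step length is $\alpha'$. Otherwise it is $\alpha''$.

*Step 3:* Take the default step, or any other step along the same arc which ends in $\mathcal N(\gamma+2\eta)$ with a smaller gap than the default step gives. Increase $k$ by one and return to Step 1. #

Thus a line search is allowed, provided that it leaves a thin margin to the boundary. The margin absorbs the oscillating part of the remainders, which we now identify.

**Lemma 4.2:** *There are numbers $b_1,\ldots,b_{\nu-1}$, depending only on $\nu$, such that $Q(w,d)=\sum_{i=1}^{\nu-1}b_ix_is_{\nu-i}$ satisfies*

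$$\frac d{dt}Q(w+td,d)\Big|_{t=0}=\sum_{i=1}^\nu x_is_{\nu+1-i}.$$

**Proof:** Since $\nu+1$ is odd, the polynomial $(X+Y)^{\nu+1}-X^{\nu+1}-Y^{\nu+1}$ is divisible by $XY(X+Y)$. So we can define the $b_i$ by

$$\sum_{i=1}^\nu\frac{X^iY^{\nu+1-i}}{i!\,(\nu+1-i)!}=(X+Y)\sum_{i=1}^{\nu-1}b_i\frac{X^iY^{\nu-i}}{i!\,(\nu-i)!}.$$

Write $Z(w+td)=(x(t),s(t))$, and replace each monomial $X^iY^j$ by $x^{(i)}(t)s^{(j)}(t)$. By the product rule, multiplication by $X+Y$ becomes $d/dt$. #

For $\nu=2$ we have $Q=\frac12x_1s_1$. For a strictly feasible $z$, define

$$q(z)=Q\big(w,\alpha''(\sigma\bar\mu e-w)\big).$$

This vector is needed only in the analysis.

**Lemma 4.3:** *Let $\kappa$ be small. A step from $z\in\mathcal N(\gamma)$ with target $\sigma\bar\mu$ and length $\alpha=\alpha''$ satisfies*

$$\|q(z)\|_1+\|q(z^+)\|_1\le Ch^\nu\bar\mu,\qquad \|r-q(z^+)+q(z)\|_1\le C(h^{\nu+2}+\alpha h^\nu)\bar\mu.$$

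**Proof:** Assume $\bar\mu=1$, and note that $h\le\kappa$. Let $G(p,g)=Q(w+p,g)$. By Lemma 3.2 and (2.1), $G$ is holomorphic for $\|p\|_w<\sqrt\gamma/16$, and

$$\|G(p,g)\|_1\le C\|g\|_w^\nu. \tag{4.1}$$

Now put $g=\alpha(\sigma e-w)$ and $g^+=\alpha(\sigma\bar\mu^+e-w^+)$. Then $w^+=w+g+r$, so

$$q(z)=G(0,g),\qquad q(z^+)=G(g+r,g^+).$$

We have $\|g\|_w\le Ch$ and $\|r\|_w\le Ch^{\nu+1}$. By (3.6),

$$\|g^+-g\|_w=\alpha\|\sigma(\bar\mu^+-1)e-g-r\|_w\le C\alpha h.$$

The first assertion follows from (4.1). Cauchy's estimates applied to (4.1) give

$$\|G(g+r,g^+)-G(g,g)\|_1\le C(h^{2\nu+1}+\alpha h^\nu),$$

$$\Big\|G(g,g)-G(0,g)-\frac d{dt}G(tg,g)\Big|_{t=0}\Big\|_1\le Ch^{\nu+2}.$$

By Lemma 4.2, the derivative in the last line is the sum of the terms of $r$ with $i+j=\nu+1$. The other terms of $r$ have total norm at most $Ch^{\nu+2}$. #

**Theorem 4.4:** *Let $\nu$ be even, and let $\kappa=\kappa(\nu,\gamma,\sigma)$ be sufficiently small. From any $z^{[0]}\in\mathcal N(\gamma)$, Algorithm 4.1 generates a large-step run. For $\epsilon<n\bar\mu_0$ it stops after*

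$$O\big(n^{5/12}+n^{\frac{\nu+2}{2\nu+2}}\ln(n\bar\mu_0/\epsilon)\big)$$

*iterations.*

**Proof:** We may assume $2\eta\le\sigma_0$. Suppose $f(z)\ge t\bar\mu e$ with $0\le t\le2\eta$. By (3.8) and (3.6), a step of length $\alpha'$ gives $f(z^+)\ge(t+\sigma_0\alpha')\bar\mu^+e$. Hence the iterates stay in $\mathcal N(\gamma)$ and reach $\mathcal N(\gamma+2\eta)$ within $O(\eta/\alpha')=O(n^{5/12})$ iterations.

We claim that from then on every iterate satisfies

$$z\in\mathcal N(\gamma)\qquad\text{and}\qquad f(z)-q(z)\ge\eta\bar\mu e. \tag{4.2}$$

For $\alpha=\alpha''$ we have $h^{\nu+2}=\kappa^{\nu+1}\alpha$ and $h^\nu\le\kappa\eta$. So for small $\kappa$, Lemma 4.3 gives, at every $z\in\mathcal N(\gamma)$,

$$\|q(z)\|_\infty,\ \|q(z^+)\|_\infty\le\eta\bar\mu,\qquad \|r-q(z^+)+(1-\alpha)q(z)\|_\infty\le\sigma_0\alpha\bar\mu. \tag{4.3}$$

In particular every point of $\mathcal N(\gamma+2\eta)$ satisfies (4.2).

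It remains to consider a default step from a point satisfying (4.2). By (3.7) and (4.3),

$$f(z^+)-q(z^+)\ge(1-\alpha)\big(f(z)-q(z)\big)+2\sigma_0\alpha\bar\mu e\ge\eta\bar\mu e.$$

Using (4.3) again, we get $f(z^+)\ge0$. Since $\bar\mu^+\le\bar\mu$, the point $z^+$ satisfies (4.2).

By (3.6), each of these iterations multiplies the gap by at most $1-\frac12(1-\sigma)\alpha''$. #

## 5. A lower bound of the complexity for odd orders

In this section $\nu$ is odd. We construct a problem in which two pairs of variables behave locally like $\exp(\pm u_1t)$ and $\exp(\pm u_2t)$. Here $u_1^2+u_2^2=1$, and $|t|$ is of the size of $\alpha\sqrt n$. The first lemma shows that such pairs lose complementarity for every step length.

**Lemma 5.1:** *There are $\varepsilon_0,c_0>0$, depending only on $\nu$, with the following property. Let $u_1^2+u_2^2=1$, and let real numbers $\xi_{l,i},\xi'_{l,i}$ satisfy*

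$$|\xi_{l,i}-u_l^i/i!|\le\varepsilon_0,\qquad|\xi'_{l,i}-(-u_l)^i/i!|\le\varepsilon_0\qquad(l=1,2;\ 1\le i\le\nu). \tag{5.1}$$

*Then for all real $t$,*

$$\sum_{l=1}^2\ \sum_{i,j\le\nu,\ i+j>\nu}\xi_{l,i}\xi'_{l,j}t^{i+j}\le-c_0(t^{\nu+1}+t^{2\nu}).$$

**Proof:** Let $E(t)=\sum_{i=0}^\nu t^i/i!$. For $\varepsilon_0=0$ the inner sum equals $E(u_lt)E(-u_lt)-1$. Since $\nu$ is odd,

$$\frac d{dt}\big(E(t)E(-t)\big)=-\frac{t^\nu}{\nu!}\big(E(t)+E(-t)\big).$$

So $E(t)E(-t)-1$ is a combination of the even powers $t^{\nu+1},t^{\nu+3},\ldots,t^{2\nu}$, all with negative coefficients. One of $|u_1|,|u_2|$ is at least $1/\sqrt2$, and this proves the inequality in the unperturbed case.

The perturbation changes the left side by at most $C\varepsilon_0(t^{\nu+1}+t^{2\nu})$, which is harmless for small $\varepsilon_0$. #

Next we show that a trajectory can imitate prescribed oscillations at a frequency of order $\sqrt n$. Put

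$$w(m)=(\gamma,\gamma,m,\ldots,m)^T.$$

**Lemma 5.2:** *Let $F_1,F_2$ be smooth functions with $F_l(\theta+\pi)=-F_l(\theta)$, and let $\varepsilon_1>0$. There is $\lambda_0>0$ such that, for every large $n$ and $\lambda=\lambda_0\sqrt n$, some problem of dimension $n$ satisfying A 1 and A 2 has the following property. For $\frac12\le m\le\frac32$, the point $Z(w(m))$ satisfies*

$$[x-s]_l=2\tilde F_l(\lambda\sqrt m),\qquad l=1,2,$$

*where $|\tilde F_l^{(i)}-F_l^{(i)}|\le\varepsilon_1$ on this range for $0\le i\le\nu$.*

**Proof:** *(a) A representation of $F_l$.* Let $\Lambda(t)$ be the distance from $t$ to the nearest odd multiple of $\pi$. Its second derivative consists of the point masses $-2(-1)^j$ at $j\pi$.

Choose a smooth compactly supported $\chi$ with $\sum_j\chi(t-j\pi)=1$, and put $\psi_l=-\frac12\chi F_l''$. Then $(\psi_l*\Lambda)''=F_l''$. Both functions are periodic, so

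$$F_l=\psi_l*\Lambda+B_l$$

with constants $B_l$.

*(b) A smooth substitute for $\Lambda$.* Let $P\ge1$, $D=\lceil\log_2n\rceil$ and $R_j=2^{D-j}\pi P$. Define $\tilde\Lambda(t,v)=y_D/P$, where

$$y_0=Pt,\qquad y_j=\sqrt{(y_{j-1}-R_j)^2+v^2}\quad(1\le j\le D). \tag{5.2}$$

Let $0\le t\le2^D\pi$, and let $\bar y_j$ be the values obtained for $v=0$. By induction, $\bar y_j$ is the distance from $Pt$ to the nearest odd multiple of $R_j$, for $j\ge1$. In particular $\bar y_D=P\Lambda(t)$.

For $1\le i<j$, an odd multiple of $R_i$ is an even multiple of $R_j$, so $\bar y_i+\bar y_j\ge R_j$. Among any $k\ge2$ indices, the two smallest are at most $D-k+2$. Hence the $k$-th smallest of $\bar y_1,\ldots,\bar y_D$ is at least $2^{k-3}\pi P$.

Each map in (5.2) is 1-Lipschitz in $y_{j-1}$. Therefore, for $v^2\le2$,

$$P|\tilde\Lambda(t,v)-\Lambda(t)|\le\sum_{j=1}^D\Big(\sqrt{\bar y_j^2+2}-\bar y_j\Big)\le\sum_{j=1}^D\min\{\sqrt2,1/\bar y_j\}\le3. \tag{5.3}$$

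To bound the derivatives, let $t,v$ be complex with

$$|\mathrm{Im}\,t|<\frac1{4P},\qquad|\mathrm{Im}\,v|<\frac1{4\sqrt D},\qquad\mathrm{Re}\,v>\frac12.$$

The function $2(\mathrm{Im}\sqrt a)^2=|a|-\mathrm{Re}\,a$ is subadditive. So, inductively,

$$(\mathrm{Im}\,y_j)^2\le(\mathrm{Im}\,y_{j-1})^2+(\mathrm{Im}\,v)^2\le\tfrac18,$$

and every radicand in (5.2) has real part greater than $\frac14-\frac18$. Thus $\tilde\Lambda$ is holomorphic on this set and has bounded imaginary part. The interior estimates for harmonic functions give, at real points with $v\ge0.7$,

$$|\partial_t^i\partial_v^j\tilde\Lambda|\le C_PD^{j/2}\qquad(1\le i+j\le\nu+1), \tag{5.4}$$

where $C_P$ does not depend on $n$.

*(c) The approximation.* Let $\phi_1,\ldots,\phi_L$ be the multiples of a mesh size $\Delta$ in a fixed interval containing the support of $\chi$. Put $\lambda_0=1/(P\sqrt{2L})$ and

$$\tilde F_l(\theta)=B_l+\Delta\sum_{k=1}^L\psi_l(\phi_k)\,\tilde\Lambda(\theta-\phi_k,\theta/\lambda).$$

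For large $n$, all first arguments of $\tilde\Lambda$ occurring here and below lie in $[0,2^D\pi]$.

Differentiate $\tilde F_l-B_l$ a total of $i\le\nu$ times. By (5.4), the terms containing $\partial_v$ contribute at most $C_P\sqrt D/\lambda$. The rest is a Riemann sum, which is within $C_P\Delta$ of

$$\int\psi_l(\phi)\,\partial_t^i\tilde\Lambda(\theta-\phi,v)\,d\phi=\int\psi_l^{(i)}(\phi)\,\tilde\Lambda(\theta-\phi,v)\,d\phi,\qquad v=\theta/\lambda.$$

By (5.3), this integral is within $3P^{-1}\int|\psi_l^{(i)}|$ of $(\psi_l*\Lambda)^{(i)}(\theta)$.

We obtain accuracy $\varepsilon_1$ by choosing first $P$ large, then $\Delta$ small, and then $n$ large. We also require $\Delta^2\sum_{l,k}\psi_l(\phi_k)^2\le1$, which holds for small $\Delta$.

*(d) The problem.* For each index put $y=(x+s)/2$ and $a=(x-s)/2$, so that its product is $y^2-a^2$. The $n$ indices are divided into three groups.

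- There are $N=n-LD-2$ *clock* indices, with the equations $a=0$. Let $v$ be the mean of their $x$-components.
- There are $L$ *chains* of $D$ indices each. Chain $k$ has the equations $a_{k,j}=y_{k,j-1}-R_j$, where $y_{k,0}=P(\lambda v-\phi_k)$.
- The indices $l=1,2$ have the equations $a_l=B_l+\Delta\sum_k\psi_l(\phi_k)y_{k,D}$.

In this order, each component of $s$ equals the same component of $x$ plus an affine function of earlier variables. So the system has the form $s=Mx+b$. Choosing the components of $x$ large, one after another, proves A 2.

To check A 1, delete the constant terms. The products along each chain telescope, and we get

$$\langle xs\rangle\ge Nv^2+\sum_k\big(y_{k,D}^2-P^2\lambda^2v^2\big)-a_1^2-a_2^2\ge0.$$

Indeed $LP^2\lambda^2=n/2\le N$, and $a_1^2+a_2^2\le\sum_ky_{k,D}^2$ by the Cauchy–Schwarz inequality.

Finally, at $Z(w(m))$ we have $v=\sqrt m$, and each chain obeys (5.2). Hence $a_l=\tilde F_l(\lambda\sqrt m)$. #

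**Lemma 5.3:** *Let $\sigma'=(1+\sigma)/2$. There are $\varepsilon_2,c_1>0$ and, for every large $n$, a problem of dimension $n$ with the following property. Suppose that*

$$\tfrac12\le m\le1,\qquad\|w-w(m)\|_1\le\varepsilon_2,\qquad0\le\mu\le\sigma'm.$$

*Then the step from $Z(w)$ with target $\mu$ and any length $\alpha\ge0$ satisfies*

$$[r]_1+[r]_2\le-c_1H,\qquad\|r\|_1\le CH.$$

**Proof:** Let $g_1=A\sin\theta$, $g_2=A\cos\theta$ and $F_l=\sqrt\gamma\sinh g_l$. The positive pair with difference $2F_l$ and product $\gamma$ is $\sqrt\gamma\exp(\pm g_l)$.

Consider the Taylor coefficients in $t$, up to order $\nu$, of

$$\exp\big(\pm(g_l(\theta+t/A)-g_l(\theta))\big).$$

Uniformly in $\theta$, they equal $(\pm u_l)^i/i!+O(1/A)$, where $(u_1,u_2)=(\cos\theta,-\sin\theta)$. Fix $A$ so that the error is at most $\varepsilon_0/4$.

These coefficients are continuous functions of $F_l(\theta),\ldots,F_l^{(\nu)}(\theta)$, which range over a compact set. Fix $\varepsilon_1$ so that replacing $F_l$ by $\tilde F_l$ changes them by at most $\varepsilon_0/4$. Take the problem given by Lemma 5.2.

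Let $(x^0,s^0)=Z(w(m))$ and $d^0=(\mu-m)(0,0,1,\ldots,1)^T$. Along $w(m)+\alpha d^0$, the argument of $\tilde F_l$ is

$$\theta(\alpha)=\lambda\sqrt{m+\alpha(\mu-m)}.$$

Put $V=A\theta'(0)$, so that $c\sqrt n\le|V|\le C\sqrt n$. As a power series in $t=V\alpha$, the function $\theta$ has linear term $t/A$, and its coefficients of orders $2,\ldots,\nu$ are $O(n^{-1/2})$. Hence the numbers

$$[x_i(w(m),d^0/V)/x^0]_l\qquad\text{and}\qquad[s_i(w(m),d^0/V)/s^0]_l$$

satisfy (5.1) with error at most $\varepsilon_0/2+Cn^{-1/2}$.

The actual direction $d=\mu e-w$ satisfies $\|d-d^0\|_2\le3$. Define

$$\xi_{l,i}=[x_i(w,d/V)/x^0]_l,\qquad\xi'_{l,i}=[s_i(w,d/V)/s^0]_l.$$

By (3.5) at the base point $w(m)$ and by (2.1), these differ from the previous numbers by at most $C(\varepsilon_2+n^{-1/2})$, with $C$ independent of $\varepsilon_2$. So they satisfy (5.1) if $\varepsilon_2$ is small and $n$ is large. We also take $\varepsilon_2\le\gamma/4$.

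Since $[x^0s^0]_l=\gamma$, we have

$$[r]_l=\gamma\sum_{i,j\le\nu,\ i+j>\nu}\xi_{l,i}\xi'_{l,j}(V\alpha)^{i+j}.$$

Lemma 5.1 gives the first assertion. The second follows from (3.4), (2.1) and $\|d\|_w\le C\sqrt n$. #

**Theorem 5.4:** *Let $\nu$ be odd. For every large $n$ there are a problem of dimension $n$ and a point $z^{[0]}\in\mathcal N(\gamma)$ such that every large-step run of order $\nu$ from $z^{[0]}$ needs at least $c\,n^{(\nu+1)/(2\nu)}$ iterations to halve the gap. The same lower bound holds for Algorithm Z2 of order $\nu$, on a suitable problem and from an admissible starting point.*

**Proof:** For Z2 we set $\sigma=\sigma_\beta$ and $\gamma=\sigma_\beta/\zeta_*^2$. Take the problem of Lemma 5.3, and start at the point with products

$$w^{[0]}=w(1)+n^{-1/2}(1,1,0,\ldots,0)^T.$$

For large $n$ this point lies in $\mathcal N(\gamma)$, and $\bar\mu_0\le1$. It also satisfies the safeguard of Z2, since there $\mu_0=\sigma+O(1/n)$ by (3.3).

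Define $m_0=1$, $m_{k+1}=(1-\alpha_k)m_k+\alpha_k\mu_k$, and $p_k=w^{[k]}-w(m_k)$. By (3.2),

$$p_{k+1}=(1-\alpha_k)p_k+\alpha_k(\mu_k-\gamma)(1,1,0,\ldots,0)^T+r_k. \tag{5.5}$$

Call $k$ *good* if $\frac12\le m_k\le1$ and $\|p_k\|_1\le\varepsilon_2$. For good $k$ we have $\bar\mu_k=m_k+O(1/n)$, and in Z2 we have $\mu_k=\sigma m_k+O(1/n)$. In either case $\mu_k\le\sigma'm_k$, so Lemma 5.3 applies to step $k$.

Put $S_K=\sum_{k<K}H_k$ and $T_K=\sum_{k<K}\alpha_k$. Let $\rho\in(0,1)$ be small, and let $K\le\rho^2n^{(\nu+1)/(2\nu)}$. By Hölder's inequality,

$$T_K\le K^{\frac\nu{\nu+1}}n^{-1/2}S_K^{\frac1{\nu+1}}\le\rho(1+S_K). \tag{5.6}$$

We show by induction that every such $K$ is good. This is clear for $K=0$. Suppose that $0,\ldots,K-1$ are good. Summing (3.2) and using $\mu_k\le1$, we get

$$[w^{[K]}]_1+[w^{[K]}]_2\le2\gamma+2n^{-1/2}+2T_K-c_1S_K. \tag{5.7}$$

The left side is positive. For $\rho\le c_1/4$, (5.6) and (5.7) therefore give $S_K\le C$. Then $T_K\le C\rho\le\frac14$ if $\rho$ is small. It follows that $1-T_K\le m_K\le m_{K-1}\le1$, and (5.5) gives

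$$\|p_K\|_1\le2n^{-1/2}+2T_K+CS_K\le C. \tag{5.8}$$

Now we use the neighborhood. In a large-step run, (5.8) gives $\bar\mu_K=m_K+O(1/n)$, and every product is at least $\gamma\bar\mu_K$. In Z2 every product is at least $\mu_{K-1}/\zeta_*^2=\gamma m_{K-1}+O(1/n)$.

In both cases the left side of (5.7) is at least $2\gamma(1-T_K)-C/n$. Hence

$$c_1S_K\le4T_K+Cn^{-1/2}.$$

The first inequality in (5.8) now yields $\|p_K\|_1\le C(\rho+n^{-1/2})$. This is at most $\varepsilon_2$ for small $\rho$ and large $n$, so $K$ is good.

For all these $K$ we have $\bar\mu_K\ge\frac34-C/n>\bar\mu_0/2$. #

**Remarks:**

i) The step lengths may be chosen with full knowledge of the problem. The arcs may also leave the feasible region between iterates.

ii) Some restriction such as $\mu_k\le\sigma\bar\mu_k$ is to be expected in a lower bound above $\sqrt n$. Pure centering steps are what give the predictor-corrector method of [10] its $O(\sqrt n)$ bound.

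## 6. Another lower bound for the first order

The starting point of Theorem 5.4 is close to the boundary of the neighborhood. For $\nu=1$ we can start on the central trajectory and allow a much larger neighborhood, at the cost of a logarithm.

We use $N=n-D$ clock indices with mean $v$, and a single chain with indices $1,\ldots,D$. In the notation of Lemma 5.2(d), the chain is given by

$$a_j=y_{j-1}-R_j,\qquad y_0=\sqrt N\,v,\qquad R_j=(2/3)^j\sqrt N,\qquad D=\lceil3\ln n\rceil. \tag{6.1}$$

Assumptions A 1 and A 2 hold by the same argument as before.

**Lemma 6.1:** *Let $n$ be large. Every strictly feasible point of (6.1) with $v\le1$ and $[w]_D\ge1/n$ satisfies $\prod_{j=1}^D|a_j|/y_j\le\frac12$.*

**Proof:** Suppose not. Since $|a_j|<y_j$, the numbers $\Pi_j=\prod_{i\le j}y_i/|a_i|$ all lie in $[1,2)$.

We claim that $y_j\le\Pi_jR_j$. This holds for $j=0$. If it holds for $j-1$, then

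$$-R_j<a_j\le\big(\tfrac32\Pi_{j-1}-1\big)R_j\le\Pi_{j-1}R_j.$$

So $|a_j|\le\Pi_{j-1}R_j$, which is the claim for $j$.

Hence $[w]_D\le y_D^2\le4n(4/9)^D<1/n$, a contradiction. #

**Theorem 6.2:** *Let $n$ be large, and start problem (6.1) at the central point $Z(e)$. Each of the following needs at least $c\,n/\ln n$ iterations to halve the gap:*

*(i) every sequence of first-order steps with targets $\mu_k\in[0,\sigma\bar\mu_k]$ and iterates in $\mathcal N(n^{-0.9})$;*

*(ii) Algorithm Z1 of order one.*

**Proof:** By symmetry, all clock variables remain equal to $v$. Put

$$\Gamma=\sum_{j\le D}[w]_j,\qquad\Psi=\sum_{j\le D}[w]_j^{-1}.$$

We show that a step from a point with gap above $n/2$ preserves the inequalities $v\le1$ and $\Gamma\le D$, and in case (ii) also $\Psi\le n^{2/3}$. All three hold at the start.

At such a point $v\ge\frac23$ and $w\ge\frac12n^{-0.9}e$. In case (i) we have $\mu\le(\sigma+o(1))v^2$. In case (ii) we have $\mu=(\sigma_\beta+o(1))v^2$ by (3.3).

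Denote the Newton direction by dots. Then

$$\dot v=\frac{\mu-v^2}{2v}\le-c,\qquad\dot y_j=\frac{a_j}{y_j}\dot y_{j-1}+\frac{\mu-[w]_j}{2y_j}.$$

Since $y_j\ge[w]_j^{1/2}$, the last fraction is at most $n^{0.45}$ in absolute value. By Lemma 6.1,

$$|\dot y_D|\le\tfrac12|\dot y_0|+Dn^{0.45}\le\tfrac23|\dot y_0|,\qquad\text{where }\dot y_0=\sqrt N\dot v.$$

The remainders along the chain add up to $\alpha^2(\dot y_D^2-\dot y_0^2)$. Therefore

$$0<\Gamma^+\le\Gamma+\alpha(D-\Gamma)-\frac n2(v-v^+)^2,\qquad v-v^+\ge c\alpha. \tag{6.2}$$

This forces $\alpha\le C\sqrt{D/n}\le1$. So $\Gamma^+\le D$ and $v^+\le v$.

In case (ii), suppose that $\Psi^+>\Psi$. Then $\alpha>0$, and the derivative of $\delta^2$ with respect to the step length vanishes at $\alpha$. By A 1, the derivative of $\langle w^+\rangle$ is at least $-n$. The reciprocals of the clock products are increasing. Hence $d\Psi^+/d\alpha\le n/\mu^2$.

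On the other hand, (3.2) gives

$$\alpha\,\frac{dw^+}{d\alpha}=2w^+-(2-\alpha)w-\alpha\mu e.$$

Using $w/(w^+)^2\ge2/w^+-1/w$ and the Cauchy–Schwarz inequality, we obtain

$$\alpha\frac{d\Psi^+}{d\alpha}\ge(2-\alpha)(2\Psi^+-\Psi)+\alpha\mu\frac{(\Psi^+)^2}D-2\Psi^+\ge\alpha\Big(\mu\frac{(\Psi^+)^2}D-\Psi^+\Big).$$

Since $\mu\ge c$, it follows that $\Psi^+\le C\sqrt{nD}\le n^{2/3}$. This completes the induction.

Let $K$ be the first iteration with gap at most $n/2$. Then $0<v_K\le\frac34$. By (6.2), $\sum_{k<K}\alpha_k\le C$ and

$$\frac n2\sum_{k<K}(v_k-v_{k+1})^2\le D+D\sum_{k<K}\alpha_k\le CD.$$

The Cauchy–Schwarz inequality gives $\frac1{16}\le(v_0-v_K)^2\le CKD/n$. #

**Remark:** Zhao [16, Theorem 6.3] bounds the number of iterations of the first-order Algorithm Z1 by $O(n)$ per halving. Theorem 6.2 shows that this is exact up to a factor $\ln n$, although the line search is exact and has no safeguard.

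## 7. Conclusion

For a given problem and starting point, consider the least number of iterations in which a large-step run of order $\nu$ halves the gap. Let $K_\nu(n)$ be the supremum of this number over all problems of dimension $n$ satisfying A 1 and A 2, and all starting points in $\mathcal N(\gamma)$. The remark after Lemma 3.3 and Theorems 4.4 and 5.4 combine as follows.

**Theorem 7.1:** *Fix $\nu\ge1$ and $\gamma,\sigma\in(0,1)$. As $n\to\infty$,*

$$K_\nu(n)=\Theta\big(n^{\frac{\nu+1}{2\nu}}\big)\quad\text{for odd }\nu,\qquad K_\nu(n)=O\big(n^{\frac{\nu+2}{2\nu+2}}\big)\quad\text{for even }\nu.$$

*In particular $K_{2j}(n)=O(K_{2j+1}(n))$. Passing from an even order to the next odd order gains at most a constant factor in the worst case.* #

**Remark:** We have not determined the exact exponent for even orders, nor whether the line search of Z2 attains (1.2). Our lower bounds concern one halving of the gap, and their matrices are not skew-symmetric, so they do not settle the case of linear programming. For odd $\nu\ge3$ we do not know whether the lower bound persists from a central starting point.
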